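# A Symmetrization Proof of the Simplex Theorem for Bounded Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hush and Scovel showed that, among configurations of $k\le n+1$ points in a ball of $\mathbb R^n$, the inscribed regular simplex has the largest margin in its worst dichotomy. We give a proof that requires no calculation. Writing all reorderings of a configuration side by side produces a regular simplex whose radius is no larger and whose margin is no smaller. The sharp level fat shattering bounds, Vapnik's bound on the VC dimension, and the case of equality are then derived.

**Keywords:** margin, Vapnik-Chervonenkis dimension, regular simplex, symmetrization, fat-shattering

## 1. Introduction

Hyperplanes in $\mathbb R^n$ can shatter $n+1$ points. When the points are confined to a ball and the hyperplanes must keep a fixed distance from them, there is a second bound that does not involve $n$. This bound, one of the original motivations for support vector machines, is stated as follows.

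**Definition 1.** For $\rho>0$, a finite set is *shattered with margin $\rho$* if each labeling of it by $\pm1$ is realized by the two sides of a hyperplane whose distance from every point of the set exceeds $\rho/2$.

**Theorem 1** (Vapnik, 1982). *If $k$ points in a ball of radius $r$ in $\mathbb R^n$ are shattered with margin $\rho$, then*

$$k\le \min\left(\left\lceil \frac{4r^2}{\rho^2}\right\rceil,\ n\right)+1 .$$

The ceiling is a correction due to Burges (1998). Vapnik's argument took for granted that the regular simplex is the configuration that can be shattered with the largest margin. Hush and Scovel (2001) proved this, and their result is Theorem 2 below. They gave two proofs, one through a saddle point of a game and one through level fat shattering. Both compute a second moment over the balanced dichotomies and match it against the regular simplex. The shorter averaging argument of Gurvits (1997) and Bartlett and Shawe-Taylor (1999), which their second proof refines, does not give the sharp result for affine classifiers.

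The question also has a geometric history, because the worst margin of the vertices of a simplex is its minimal width. The theorem that the regular simplex is the widest simplex inscribed in a sphere is credited to Alexander (1977), whose paper we know only at second hand. Har-Peled and Robson (2023) give an elementary computation of the width of the regular simplex.

This paper proves Theorem 2 by turning an arbitrary configuration directly into a regular simplex that is at least as good. The device is the orthogonal sum of all copies of a configuration under a group. It is standard in the theory of Euclidean embeddings; see, for example, Blum-Smith et al. (2025, Lemma 4) and Gouveia et al. (2025). In terms of Gram matrices it is the principle that a concave symmetric function has a symmetric maximizer, which Rivin (2003) applied to the volumes of the faces of a simplex. Our contribution is its application to the margin, which we have not seen elsewhere. None of the results just cited is used in the proofs.

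## 2. Preparation

Let $x=(x_1,\dots,x_k)$, $k\ge2$, be points of a Euclidean space. For a nonempty proper subset $s$ of $\{1,\dots,k\}$, let $\rho(x_s)$ be the distance between the convex hulls of $\{x_i:i\in s\}$ and $\{x_i:i\notin s\}$. The worst margin of $x$ is

$$m(x)=\min_s\rho(x_s).$$

It is unchanged by reordering the points or by an isometry, and it scales linearly under dilation.

Let $C$ be the set of vectors in $\mathbb R^k$ whose positive entries sum to $1$ and whose negative entries sum to $-1$. A point of one hull minus a point of the other has the form $\sum_i c_ix_i$ with $c\in C$. Conversely, every $c\in C$ arises in this way from $s=\{i:c_i>0\}$. The definition of $m$ can therefore be written

$$m(x)=\min_{c\in C}\Big|\sum_i c_ix_i\Big|. \tag{1}$$

A *regular simplex* is a configuration whose pairwise distances are all equal and positive. Since distances determine a configuration up to isometry, any two regular simplices with $k$ vertices are similar. The *circumradius* of a simplex is the radius of the sphere through its vertices within its affine hull. As in Hush and Scovel (2001), who reduce to $n=k-1$, the regular simplex on a sphere of radius $r$ means the one of circumradius $r$.

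## 3. Statement and proof of the theorem

**Theorem 2** (Hush and Scovel, 2001). *Let $2\le k\le n+1$ and $r>0$. Over all configurations $x$ of $k$ points that fit in a ball of radius $r$ in $\mathbb R^n$, the maximum of $\min_s\rho(x_s)^2$ is attained by a regular simplex $t$ of circumradius $r$.*

**Proof:** Since $k\le n+1$, the simplex $t$ is one of these configurations. Let $x$ be any of them, and place the origin at the center of its ball. Define points $y_1,\dots,y_k$ with one block of coordinates for each permutation $\pi$ of $\{1,\dots,k\}$:

$$y_i=\frac1{\sqrt{k!}}\,\big(x_{\pi(i)}\big)_{\pi}\ \in\ (\mathbb R^n)^{k!}.$$

With $E$ denoting the average over $\pi$, every $c\in\mathbb R^k$ satisfies

$$\Big|\sum_i c_iy_i\Big|^2=E\,\Big|\sum_i c_ix_{\pi(i)}\Big|^2. \tag{2}$$

We read three facts from this identity.

1. The number $|y_i|^2=E|x_{\pi(i)}|^2$ is at most $r^2$, and it is the same for all $i$, because $\pi(i)$ is a uniformly distributed index.
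2. The number $|y_i-y_j|^2=E|x_{\pi(i)}-x_{\pi(j)}|^2$ is the same for all $i\ne j$, because $(\pi(i),\pi(j))$ is a uniformly distributed pair of distinct indices.
3. We have $m(y)\ge m(x)$, because for $c\in C$ each term averaged in (2) is at least $m(x)^2$, by (1).

By the first two facts, $y$ is a regular simplex, or one repeated point, on a sphere of radius at most $r$. Its affine hull cuts that sphere in a sphere that is no larger, so $y$ is congruent to $\lambda t$ for some $0\le\lambda\le1$. The third fact now gives

$$m(x)\le m(y)=\lambda\, m(t)\le m(t). \qquad\square$$

## 4. Level fat shattering

The proof of Theorem 2 is complete, and it did not use the value of $m(t)$. That value is needed only to state numerical bounds. To find it, take $t_i=r\sqrt{k/(k-1)}\,e_i$, where $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$. These points lie at distance $r$ from their centroid, and

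$$\Big|\sum_i c_it_i\Big|^2=\frac{r^2k}{k-1}\,|c|^2 .$$

If $c\in C$ has $j$ positive entries, the Cauchy-Schwarz inequality gives $|c|^2\ge \frac1j+\frac1{k-j}$. Equality holds when those entries are $1/j$ and the others are $-1/(k-j)$. The bound is least at $j=\lfloor k/2\rfloor$, so

$$m(t)=\begin{cases}\dfrac{2r}{\sqrt{k-1}}, & k\text{ even},\\[3mm] \dfrac{2rk}{(k-1)\sqrt{k+1}}, & k\text{ odd}.\end{cases} \tag{3}$$

**Definition 2.** For $\gamma>0$, the points $x_1,\dots,x_k$ are *$\gamma$ level fat shattered* if every $b\in\{-1,1\}^k$ admits a unit vector $\omega$ and a real number $\phi$ with $b_i(\omega\cdot x_i+\phi)\ge\gamma$ for all $i$.

**Theorem 3** (Hush and Scovel, 2001). *If $k\ge2$ points in a ball of radius $r$ in $\mathbb R^n$ are $\gamma$ level fat shattered, then $k\le n+1$ and*

$$\gamma\le\frac r{\sqrt{k-1}}\quad(k\text{ even}),\qquad\qquad \gamma\le\frac{rk}{(k-1)\sqrt{k+1}}\quad(k\text{ odd}).$$

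**Proof:** Given $c\in C$, choose signs $b_i$ with $c_i=b_i|c_i|$. Multiply the $i$th inequality of Definition 2 by $|c_i|$ and add. Since $\sum_i c_i=0$ and $\sum_i|c_i|=2$, the result is $\omega\cdot\sum_i c_ix_i\ge2\gamma$. Hence $m(x)\ge2\gamma>0$.

A nontrivial affine dependence among the points could be scaled to lie in $C$, and would give $m(x)=0$. The points are therefore affinely independent, and $k\le n+1$. Theorem 2 now gives $2\gamma\le m(t)$, and (3) gives the stated bounds. $\square$

**Proof of Theorem 1:** We may assume $k\ge2$. The points are $\rho/2$ level fat shattered, so Theorem 3 gives $k\le n+1$ and, for either parity,

$$\frac{4r^2}{\rho^2}\ge(k-1)\Big(1-\frac1{k^2}\Big)>k-2 .$$

Thus $\lceil4r^2/\rho^2\rceil\ge k-1$. $\square$

Hush and Scovel conjectured that only the regular simplex gives equality in Theorem 3. Equality there forces $m(x)=m(t)$, so the following statement confirms this. We claim no priority for it, in view of the earlier work on widths.

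**Theorem 4.** *Every maximizer in Theorem 2 is congruent to $t$.*

**Proof:** Suppose $m(x)=m(t)$, so that $m(y)=m(x)$ and $\lambda=1$ in the proof of Theorem 2. The two-valued vector found above then attains the minimum (1) for $y$. For this vector the terms averaged in (2) are all at least $m(x)^2$ and have average $m(x)^2$. Hence each of its rearrangements $c$ attains the minimum (1) for $x$.

Translate $x$ so that $\sum_i x_i=0$, and let $G=(x_i\cdot x_l)_{i,l}$. No entry of $c$ vanishes, so we remain in $C$ when a little weight is moved, in either direction, between two entries of the same sign. Since $c$ minimizes $c^TGc$ on $C$, the vector $Gc$ is constant on each of the two sign classes of $c$. Its entries also sum to zero, so $Gc=\mu c$. Here $\mu=m(x)^2/|c|^2>0$ is the same for all rearrangements.

For $i\ne l$, the vector $e_i-e_l$ is a multiple of the difference of two rearrangements. Therefore $|x_i-x_l|^2=(e_i-e_l)^TG(e_i-e_l)=2\mu$. So $x$ is a regular simplex, and $m(x)=m(t)$ fixes its size. $\square$

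## 5. Epilogue

The proof of Theorem 2 shares one idea with those of Hush and Scovel, namely averaging. When $c$ is the two-valued vector of Section 4, the right side of (2) is their average over balanced dichotomies. They select the dichotomies and the weights first. They must then evaluate the average by counting subsets, bound it with a variance lemma, and solve the margin problem for the regular simplex to see that the bound is attained. Their first proof organizes these steps as a game, and their second treats even and odd $k$ separately.

Averaging the configuration before any $c$ is selected removes all of these steps. The average is itself a regular simplex, so there are no two quantities to compute and match. The proof never has to determine which dichotomy is the worst, or where the two hulls come closest.

Indeed, the argument uses only two properties of $C$: it is invariant under permutations, and its vectors have sum zero, which makes (1) invariant under isometries. The same proof therefore shows that the regular simplex remains optimal when the dichotomies are restricted to any prescribed class sizes.
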